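\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\independent}{\perp\!\!\!\perp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ER}{ER}
\DeclareMathOperator{\CATE}{CATE}
\DeclareMathOperator{\PEHE}{PEHE}
\DeclareMathOperator{\IPM}{IPM}

\title{Conditioning on the Censoring Time:\\
A Short Proof of the SurvCaus Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

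\begin{abstract}
Survival models are commonly trained with the censored log-likelihood, while
the treatment effects they predict are judged by a squared error, the
Precision in Estimation of Heterogeneous Effect (PEHE). The main theorem
behind the SurvCaus method of Abraich, Guilloux and Hanczar links the two. It
bounds the PEHE by $4/\eta^2$ times the sum of the excess risks in the two
treatment arms, where $\eta$ is a lower bound on the probability that
follow-up reaches the time horizon. We give a short proof: fix the censoring
time, apply Pinsker's inequality to a single event, and average. The proof
uses neither a density for the censoring time nor total variation distances.
It also replaces $4/\eta^2$ by $1/\eta$, which is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

For a patient with given covariates, a natural measure of the benefit of a
treatment is the change in the probability of being alive at a fixed date.
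This is a Conditional Average Treatment Effect (CATE). Its estimation error
cannot be read from observational data, for two reasons: follow-up may stop
before that date, and each patient receives only one of the two treatments.

Abraich, Guilloux and Hanczar \cite{AGH} address the two obstacles in turn.
Their Theorem~3.5 bounds the mean squared error of the CATE by the excess
risks of the censored log-likelihood. This is the step specific to survival
data, and it is the main subject of this note. Their Theorem~4.4 then bounds
each excess risk by a factual term plus a distance between the treatment
groups in a latent space.

The original proof of the first theorem works with the law of the censored
observation, in which survival and censoring are mixed, and must then separate
them again. This is unnecessary if the censoring time is held fixed. When it
reaches the horizon, we see whether the patient survived, and Pinsker's
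inequality applies directly to that event. When it does not, the expected
excess loss is still nonnegative.

\paragraph{Contributions.} This note provides:
\begin{itemize}
\item A short, self-contained proof of \cite[Theorem~3.5]{AGH}, with the
constant $1/\eta$ in place of $4/\eta^2$, and an example showing that $1/\eta$
cannot be lowered (Section~\ref{sec:problem}).
\item For completeness, a derivation of \cite[Theorem~4.4]{AGH} and of the
resulting bound on the PEHE, without the Jacobian condition used there
(Section~\ref{sec:bounds}).
\end{itemize}

\section{Related works}

Bounds on the PEHE \cite{Hill} through balanced representations are due to
Shalit, Johansson and Sontag \cite{Shalit}, and were extended to weighted risks
in \cite{Johansson}. For survival outcomes, Curth, Lee and van der Schaar
\cite{Curth} give bounds of this kind for discrete-time hazards, and Abraich
\cite{Abraich} adapts SurvCaus to time-varying treatments.

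The only earlier proof of \cite[Theorem~3.5]{AGH} that we know is the original
one. It writes the joint density of the observed time and the event indicator,
identifies the excess loss with a divergence between two such densities, and
applies Pinsker's inequality. It then splits the resulting total variation
distance into a censored and an uncensored part, discards the first, and
extracts the censoring survival function from the second by monotonicity.
Finally, it compares the remaining distance with the error on the CATE. The
proof below needs neither the joint density nor any of the steps that follow
Pinsker's inequality.

The idea of conditioning on the censoring time comes from the literature on
scoring rules. Rindt, Hu, Steinsaltz and Sejdinovic \cite[Lemma~1]{Rindt},
following Diks, Panchenko and van Dijk \cite{Diks}, use it to show that the
excess censored log-loss is nonnegative. Theirs is the closest argument to
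ours. Jonkers, Van Wallendael, Duchateau and Van Hoecke
\cite[Section~3]{Jonkers} express it through the law of the survival time
stopped at a fixed date, as we do, and determine when the excess loss
vanishes. These two results are qualitative. What we add is the observation
that testing the stopped laws on survival to the horizon gives the PEHE bound
at once, with its best constant.

\section{Problem Statement and Background}\label{sec:problem}

\subsection{Notations and context}

We use the setting of \cite{AGH}. An individual has covariates
$X\in\mathcal X\subset\mathbb R^d$, a treatment $T\in\{0,1\}$, and potential
survival and censoring times $Y(t),C(t)\in[0,\infty)$ for $t=0,1$. Put
$Y^c(t)=Y(t)\wedge C(t)$ and $\delta(t)=\one_{Y(t)\le C(t)}$. The factual
variables $Y,C,Y^c,\delta$ are obtained by setting $t=T$.

\begin{assumption}\label{ass:ignor}
The vector $(Y(0),Y(1),C(0),C(1))$ is independent of $T$ given $X$, and
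$0<\Prob(T=1\mid X=x)<1$ for all $x$.
\end{assumption}

\begin{assumption}\label{ass:indep}
Censoring is non-informative: $Y\independent C\mid X,T$.
\end{assumption}

By Assumption~\ref{ass:ignor}, the law of $(Y(t),C(t))$ given $X=x$ is the law
of $(Y,C)$ given $X=x$ and $T=t$. Assumption~\ref{ass:indep} therefore gives
\begin{equation}\label{eq:indep}
Y(t)\independent C(t)\mid X .
\end{equation}

Given $X=x$, the time $Y(t)$ has density $f_t^\star(x,\cdot)$ and survival
function $\bar F_t^\star(x,\cdot)$. The time $C(t)$ has survival function
$\bar H_t^\star(x,\cdot)$ and need not have a density. A \emph{hypothesis} is a
pair $(f_0,f_1)$ of conditional densities, with survival functions
$\bar F_t(x,y)=1-\int_0^y f_t(x,s)\,ds$. A total mass below one is allowed,
the remainder being placed at $+\infty$.

Fix a horizon $\tau$ and a number $\eta\in(0,1]$ such that
$\bar H_t^\star(x,s)\ge\eta$ for all $x$, $t$ and $s<\tau$. Equivalently,
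\begin{equation}\label{eq:eta}
\Prob\big(C(t)\ge\tau\mid X=x\big)\ge\eta\qquad\text{for all }x,t.
\end{equation}
In \cite{AGH}, the horizon is $\tau_{\min}$, the smallest right endpoint of the
supports of the conditional survival and censoring laws. Here it may be any
time that satisfies \eqref{eq:eta}.

\subsection{Problem formulation}\label{sec:formulation}

\begin{definition}
The treatment effect predicted by a hypothesis, and its mean squared error,
are
\begin{align*}
\CATE(f_0,f_1,x)&=\bar F_1(x,\tau)-\bar F_0(x,\tau),\\
\PEHE(f_1,f_0)&=\E\Big[\big(\CATE(f_0,f_1,X)
                 -\CATE(f_0^\star,f_1^\star,X)\big)^2\Big].
\end{align*}
\end{definition}

\begin{definition}\label{def:risk}
The censored log-loss $L(x,y,d,f_t)$ equals $-\log f_t(x,y)$ if $d=1$ and
$-\log\bar F_t(x,y)$ if $d=0$. The pointwise excess loss is
\[
\KL_x(f_t^\star\|f_t)=
\E\Big[L\big(x,Y^c(t),\delta(t),f_t\big)
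      -L\big(x,Y^c(t),\delta(t),f_t^\star\big)\Bigm| X=x\Big],
\]
and the excess risk is $\ER(f_t)=\E\big[\KL_X(f_t^\star\|f_t)\big]$.
\end{definition}

The proof will show that both quantities are always defined in $[0,\infty]$.

Let $e_t(x)=\bar F_t(x,\tau)-\bar F_t^\star(x,\tau)$ be the error in arm $t$.
For fixed $x$ and $t$, let $P_c$ and $Q_c$ be the laws of $Y(t)\wedge c$ when
$Y(t)$ has density $f_t^\star(x,\cdot)$ and $f_t(x,\cdot)$, respectively. Given
$C(t)=c$, the censored log-loss is the ordinary log-loss of $Q_c$. If
$c\ge\tau$, the masses that $Q_c$ and $P_c$ give to $[\tau,\infty)$ differ by
$e_t(x)$. Pinsker's inequality thus yields
\begin{equation}\label{eq:key}
\KL_x(f_t^\star\|f_t)
=\E\big[\KL(P_{C(t)}\|Q_{C(t)})\bigm| X=x\big]
\ \ge\ 2\eta\, e_t(x)^2 .
\end{equation}
The error on the CATE is $e_1-e_0$, so adding the two arms gives the theorem.

\begin{theorem}[Risk bound for the PEHE]\label{thm:main}
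Under Assumptions~\ref{ass:ignor} and~\ref{ass:indep} and
condition~\eqref{eq:eta}, every hypothesis satisfies
\[
\PEHE(f_1,f_0)\ \le\ \frac1\eta\,\big\{\ER(f_0)+\ER(f_1)\big\}.
\]
\end{theorem}

Since $1/\eta\le4/\eta^2$, the case $\tau=\tau_{\min}$ contains
\cite[Theorem~3.5]{AGH}. The square on $\eta$ disappears because we average
over the censoring time after applying Pinsker's inequality rather than
before. Appendix~\ref{app:proof} gives the full proof, including that of
Pinsker's inequality. Appendix~\ref{app:sharp} shows that $1/\eta$ is optimal
for every $\eta$, even within the setting of \cite{AGH}.

\begin{remark}\label{rem:trunc}
Definition~\ref{def:risk} follows the main text of \cite{AGH}. In Appendix~A of
that paper, the expectation is written as an integral over $[0,\tau_{\min}]$
only. The two expressions agree if $Y^c(t)\le\tau_{\min}$ almost surely.
Otherwise the integral omits the individuals still at risk and can be
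negative, so it cannot serve as the definition (see Appendix~\ref{app:sharp}).
To use only the data up to the horizon, replace $C(t)$ by $C(t)\wedge\tau$.
This preserves \eqref{eq:indep} and \eqref{eq:eta}, so Theorem~\ref{thm:main}
also holds for that loss.
\end{remark}

\section{Bounding the Excess Risks}\label{sec:bounds}

The risk $\ER(f_t)$ averages over both treatment groups, but outcomes under
$t$ are seen in only one of them. The passage to factual risks uses the
argument of \cite{Shalit,Johansson}, as adapted in \cite{AGH}. We claim no new
idea here, and include it so that both theorems of \cite{AGH} are proved.

\subsection{Importance reweighting}

Let $\alpha_t=\Prob(T=t)$. Let $w\ge0$ be a weight with
$\E[w(X,t)\mid T=t]=1$ for $t=0,1$, and put
$\tilde w(x,t)=\alpha_t+\alpha_{1-t}w(x,t)$.

\begin{definition}
The weighted factual excess risk, and its gap to the counterfactual one, are
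\begin{align*}
\ER_t^w(f_t)&=\E\big[w(X,t)\KL_X(f_t^\star\|f_t)\bigm| T=t\big],\\
\Delta_t^w(f_t)&=\E\big[\KL_X(f_t^\star\|f_t)\bigm| T=1-t\big]-\ER_t^w(f_t).
\end{align*}
\end{definition}

\subsection{Balanced representations}

Let $\phi:\mathcal X\to\mathcal Z$ be measurable. Write $p_t^\phi$ for the law
of $\phi(X)$ given $T=t$. Write $p_t^{\phi,w}$ for its weighted version, which
gives a set $A$ the mass $\E[w(X,t)\one_{\phi(X)\in A}\mid T=t]$. For a class
$\mathcal L$ of functions integrable under these four laws, the integral
probability metric is
\[
\IPM_{\mathcal L}(p,q)=\sup_{g\in\mathcal L}\Big|\int g\,dp-\int g\,dq\Big|.
\]

\begin{assumption}\label{ass:class}
There are $C_\phi>0$ and $g_0,g_1\in\mathcal L$ such that
$\KL_x(f_t^\star\|f_t)=C_\phi\,g_t(\phi(x))$ for all $x$ and $t$.
\end{assumption}

For invertible $\phi$, this is the condition on the loss in
\cite[Appendix~B.2]{AGH}, where the constant is called $B_\phi$. The bound on
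the Jacobian of $\phi^{-1}$ that is also assumed there is not needed, because
we work with laws instead of densities.

\begin{theorem}\label{thm:ipm}
Under Assumptions~\ref{ass:ignor}, \ref{ass:indep} and~\ref{ass:class}, for
$t=0,1$,
\begin{align*}
\Delta_t^w(f_t)&\le C_\phi\IPM_{\mathcal L}\big(p_{1-t}^\phi,p_t^{\phi,w}\big),\\
\ER(f_t)&\le\ER_t^{\tilde w}(f_t)
 +\alpha_{1-t}C_\phi\IPM_{\mathcal L}\big(p_{1-t}^\phi,p_t^{\phi,w}\big).
\end{align*}
\end{theorem}

Let $\beta=\max(1/\alpha_0,1/\alpha_1)$, and let
$R^{\tilde w}(f)=\E[\tilde w(X,T)L(X,Y^c,\delta,f_T)]$ be the weighted factual
risk. If $R^{\tilde w}(f^\star)$ is finite, the two theorems combine into
\begin{equation}\label{eq:combined}
\begin{split}
\eta\,\PEHE(f_1,f_0)\le{}&
\beta\big\{R^{\tilde w}(f)-R^{\tilde w}(f^\star)\big\}
+C_\phi\IPM_{\mathcal L}\big(p_0^{\phi,w},p_1^{\phi,w}\big)\\
&+C_\phi\sum_{t=0,1}\alpha_t\IPM_{\mathcal L}\big(p_t^\phi,p_t^{\phi,w}\big).
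\end{split}
\end{equation}
This is the population bound that motivates the SurvCaus objective, with
$\eta$ in place of $\eta^2/4$ on the left. The last sum depends on $\phi$ and
$w$, and vanishes when $w=1$. The proofs are in Appendix~\ref{app:ipm}.

\section{Conclusion and discussion}

Once the censoring time is fixed, the PEHE bound of \cite{AGH} is Pinsker's
inequality for the event of surviving to the horizon. The censoring law enters
only through the probability that follow-up lasts that long, and the bound
loses exactly one factor of that probability. Like the two theorems of
\cite{AGH}, our statements concern population risks. We have not revisited the
passage to empirical risks outlined in Section~4.3 of that paper.

\appendix

\section{Details for Section~\ref{sec:formulation}}

\subsection{The risk bound}\label{app:proof}

The only tool is Pinsker's inequality for one event. We recall the textbook
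argument; see \cite[Lemma~11.6.1]{CT}.

\begin{lemma}[Pinsker]\label{lem:pinsker}
Let $P,Q$ be probability measures with densities $p,q$ with respect to a common
measure. The negative part of $\log(p/q)$ has $P$-expectation at most $1$, and
for every event $A$,
\[
\KL(P\|Q):=\E_P\log(p/q)\ \ge\ 2\big(Q(A)-P(A)\big)^2 .
\]
\end{lemma}

\begin{proof}
We have $\E_P[(q/p)\one_B]\le Q(B)$ for every event $B$. The first claim
follows, since the negative part of $\log(p/q)$ is at most $q/p$. Put $a=P(A)$
and $b=Q(A)$. Jensen's inequality for $-\log$, on $A$ and on its complement,
followed by $u(1-u)\le1/4$, gives
\[
\KL(P\|Q)\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}
=\int_a^b\frac{u-a}{u(1-u)}\,du\ge2(b-a)^2 .
\]
Here $0\log(0/v)=0$ for $v\ge0$, and $v\log(v/0)=+\infty$ for $v>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$, condition on $X=x$, and drop both from the notation. Thus $Y$ and $C$
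now stand for $Y(t)$ and $C(t)$, and $L(f)=L(x,Y^c(t),\delta(t),f_t)$.

With respect to Lebesgue measure on $[0,c)$ plus a unit mass at $c$, the law
$Q_c$ has density $f(y)$ at $y<c$ and $\bar F(c)$ at $y=c$. Given $C=c$, the
time $Y$ still has density $f^\star$, by \eqref{eq:indep}. So $Y\wedge c$ has
law $P_c$ and, outside the null event $\{Y=c\}$, the loss $L(f)$ is minus the
log-density of $Q_c$ at $Y\wedge c$. The same holds for $L(f^\star)$ and $P_c$.
If $c\ge\tau$, then $Q_c([\tau,\infty))=\bar F(\tau)$ and
$P_c([\tau,\infty))=\bar F^\star(\tau)$; if $c<\tau$, both masses are zero.
Lemma~\ref{lem:pinsker} with $A=[\tau,\infty)$ therefore gives
\[
\E\big[L(f)-L(f^\star)\bigm| C=c\big]=\KL(P_c\|Q_c)
\ \ge\ 2\big(\bar F(\tau)-\bar F^\star(\tau)\big)^2\,\one_{c\ge\tau}.
\]
We may average over $c$, because by the same lemma the negative part of
$L(f)-L(f^\star)$ has expectation at most $1$. With \eqref{eq:eta}, this
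proves \eqref{eq:key}. Hence
\[
\PEHE(f_1,f_0)=\E\big[(e_1(X)-e_0(X))^2\big]
\le\E\big[2e_0(X)^2+2e_1(X)^2\big]
\le\frac{\ER(f_0)+\ER(f_1)}{\eta}.\qedhere
\]
\end{proof}

\subsection{Optimality of the constant}\label{app:sharp}

Fix $\eta\in(0,1]$ and $0<\varepsilon<1/2$. Let $X$ be uniform on $[0,1]$, and
let $T$ be a fair coin independent of all other variables. In both arms, let
the censoring time be independent of all other variables, with density
$(1-\eta)\one_{[0,1]}+\eta\one_{[3,4]}$. For $|u|<1/2$, put
\[
k_u=\big(\tfrac12-u\big)\one_{[1,2]}+\big(\tfrac12+u\big)\one_{(2,3]} .
\]
For $x\le1/2$, take $f_0^\star=f_1^\star=k_0$, $f_0=k_{-\varepsilon}$ and
$f_1=k_\varepsilon$. For $x>1/2$, take all four densities uniform on $[1,2]$.
The latter choice makes $\tau_{\min}=2$, and \eqref{eq:eta} holds with equality
at $\tau=2$.

The covariates $x>1/2$ contribute neither error nor excess loss. For $x\le1/2$,
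we have $e_1(x)=\varepsilon=-e_0(x)$. A censoring time in $[0,1]$ gives zero
loss, and one in $[3,4]$ reveals the survival time. Thus
$\KL_x(f_t^\star\|f_t)=-\frac\eta2\log(1-4\varepsilon^2)$ in both arms, and
\[
\frac{\PEHE(f_1,f_0)}{\ER(f_0)+\ER(f_1)}
=\frac{4\varepsilon^2}{-\eta\log(1-4\varepsilon^2)}
\ \longrightarrow\ \frac1\eta\qquad(\varepsilon\to0).
\]
So no smaller constant is possible in Theorem~\ref{thm:main}.

The same example justifies Remark~\ref{rem:trunc}. Keep $f_0$ and take
$f_1=f_1^\star$. If observations with $Y^c(t)>2$ were left out of the
expectation, the excess loss at $x\le1/2$ would be $0$ in arm~$1$ and
$-\frac\eta2\log(1+2\varepsilon)<0$ in arm~$0$, although the PEHE is positive.

\section{Details for Section~\ref{sec:bounds}}\label{app:ipm}

\begin{proof}[Proof of Theorem~\ref{thm:ipm}]
By Assumption~\ref{ass:class}, all the excess risks involved are finite, and
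\[
\Delta_t^w(f_t)
=C_\phi\Big(\int g_t\,dp_{1-t}^\phi-\int g_t\,dp_t^{\phi,w}\Big)
\le C_\phi\IPM_{\mathcal L}\big(p_{1-t}^\phi,p_t^{\phi,w}\big).
\]
Splitting $\ER(f_t)$ according to the value of $T$ gives
\begin{align*}
\ER(f_t)&=\alpha_t\,\E\big[\KL_X(f_t^\star\|f_t)\bigm| T=t\big]
          +\alpha_{1-t}\big\{\ER_t^w(f_t)+\Delta_t^w(f_t)\big\}\\
        &=\ER_t^{\tilde w}(f_t)+\alpha_{1-t}\Delta_t^w(f_t),
\end{align*}
and the second inequality follows from the first.
\end{proof}

\begin{proof}[Proof of \eqref{eq:combined}]
Theorems~\ref{thm:main} and~\ref{thm:ipm} give
\[
\eta\,\PEHE(f_1,f_0)\le\sum_{t=0,1}\ER_t^{\tilde w}(f_t)
+C_\phi\sum_{t=0,1}\alpha_{1-t}
 \IPM_{\mathcal L}\big(p_{1-t}^\phi,p_t^{\phi,w}\big).
\]
The terms of the first sum are nonnegative by \eqref{eq:key}, so that sum is at
most $\beta\sum_t\alpha_t\ER_t^{\tilde w}(f_t)$. By conditioning on $(X,T)$ and
using Assumption~\ref{ass:ignor}, this equals
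$\beta\{R^{\tilde w}(f)-R^{\tilde w}(f^\star)\}$. In the second sum, use the
triangle inequality
\[
\IPM_{\mathcal L}\big(p_{1-t}^\phi,p_t^{\phi,w}\big)
\le\IPM_{\mathcal L}\big(p_{1-t}^\phi,p_{1-t}^{\phi,w}\big)
  +\IPM_{\mathcal L}\big(p_0^{\phi,w},p_1^{\phi,w}\big)
\]
together with $\alpha_0+\alpha_1=1$.
\end{proof}

\end{document}
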